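\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\har}{{\rm har}}
\newcommand{\ari}{{\rm ari}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\huge\bf The Riemannian Geometries of\\ Matrix-valued Optimal Mass Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the convex Riemannian geometries of mass transport for matrix-valued measures on the line. Four axioms, which mention neither a continuity equation nor a local cost, force a Benamou-Brenier formula with a unique concave mobility. The geometries that are contracted by quantum channels and reduce to scalar transport on diagonal measures correspond exactly to the symmetric operator means. We show that the interpolation scheme of Ning, Georgiou and Tannenbaum converges to an explicit metric, whose transport part is the largest geometry and belongs to the harmonic mean. Scalar transport on the line is flat, but for matrices of size at least two none of these metrics has curvature bounded below. In particular, none embeds isometrically in the free Wasserstein space of Biane and Voiculescu.
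\end{abstract}

\section{Introduction}

Optimal mass transport (OMT) with quadratic cost endows probability measures with a Riemannian structure. This was brought to light by Jordan, Kinderlehrer and Otto \cite{JKO,Otto} and by Benamou and Brenier \cite{BB}; see the monographs \cite{Villani,AGS}. The resulting metric is weakly continuous and is computed by convex optimization, which makes it well suited to the comparison of power spectra.

The power spectrum of a multivariable time-series is a matrix-valued measure. Ning, Georgiou and Tannenbaum \cite{NGT} set out to carry the Riemannian structure over to such measures. They obtained a convex Kantorovich problem whose cost violates the triangle inequality, and they computed approximate geodesics by minimizing the cost along chains. They left open how this relates to transport in free probability \cite{BV}. Later Riemannian constructions start from a chosen continuity equation and a chosen action \cite{CM,CGT,BrV,LZ,KM}. The choice is far from unique: already \cite{CGT} lists three ways of multiplying a density by a velocity. It is therefore natural to ask which geometries exist at all, and which of them is generated by the cost in \cite{NGT}.

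Our main results are that (1) the metrics satisfying four natural axioms are exactly the Benamou-Brenier metrics with a concave mobility (Theorem \ref{thm:main}), (2) compatibility with quantum channels and with the commuting case leaves one metric for each symmetric operator mean (Theorem \ref{thm:means}), (3) the chains of \cite{NGT} converge to geodesics of a metric built on the harmonic mean (Theorem \ref{thm:chain}), and (4) in the matrix case, every one of these metrics violates a four-point inequality that holds in classical and in free transport (Theorem \ref{thm:curv} and Corollary \ref{cor:free}).

Axioms for metrics on scalar spectra were proposed in \cite{GKT}, together with a metric satisfying them. The models for our classification are the theorems of Chentsov \cite{Chentsov} and Petz \cite{Petz} on information metrics, and the second of these is used in (2). The central new point is that locality in the frequency variable follows from the axioms. The action that appears in (3) is, without its rotation term, the matrix-fractional action described in \cite{Peyre}. A vector-valued counterpart of the cost in \cite{NGT} is studied in \cite{CGN}, and chains of Sinkhorn divergences are studied in \cite{LLS}.

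\section{Preliminaries on Optimal Mass Transport}

For scalar measures of equal mass, the Benamou-Brenier formula reads
\[
W_2(\mu_0,\mu_1)^2=\inf\Big\{\int_0^1\!\!\int \frac{J^2}{\mu}\ \Big|\ \partial_t\mu+\partial_xJ=0\Big\}.
\]
On $\mR$ this is also the squared $L^2$ distance between the quantile functions, so the geometry is flat \cite{Villani}.

Let $\cH$ be the space of $n\times n$ Hermitian matrices, with inner product $\ip XY=\tr(XY)$ and Frobenius norm $\|\cdot\|$. Let $\cH_+$ and $\cH_{++}$ be the positive semi-definite and positive definite cones. A \emph{matrix-valued measure} is a compactly supported $\cH_+$-valued Borel measure $\mu$ on $\mR$. Its \emph{total mass} is the matrix $\mu(\mR)$, which for a power spectrum is the covariance. We put
\[
\cF(\rho):=\{\mu\mid\mu(\mR)=\rho\}\quad(\rho\in\cH_{++}),\qquad \cF:=\bigcup_\rho\cF(\rho),
\]
and we write $\ip\Phi\mu=\int\tr(\Phi\,d\mu)$ for linear statistics. Weak convergence is understood to include that the supports stay in one compact set. The push-forward of $\mu$ by $f$ is $f_\#\mu$.

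Let $\ell\ge0$ be a lower semi-continuous and sublinear (convex and positively homogeneous) function on a finite-dimensional space. For a vector measure $U$ we write $\int\ell(U)$ for $\int\ell(dU/d|U|)\,d|U|$. This functional is sublinear and, by Jensen's inequality, does not increase under push-forward or mollification. It is weakly lower semi-continuous by Reshetnyak's theorem, which also allows $\ell$ to depend on the base point in a jointly lower semi-continuous way \cite[Theorem 2.38]{AFP}.

A \emph{plan} from $\mu$ to $\nu$ consists of a scalar measure $m\ge0$ on $\mR^2$ and functions $A(x,y),B(x,y)\in\cH_+$ of unit trace, such that $Am$ has first marginal $\mu$ and $Bm$ has second marginal $\nu$. The cost of \cite{NGT} is
\begin{equation}\label{eq:T}
\cT_\lambda(\mu,\nu):=\inf\int\big(|x-y|^2+\lambda\|A-B\|^2\big)\,dm .
\end{equation}
In \cite{NGT} the plan takes values in a tensor product and $A,B$ are its normalized partial traces. The two descriptions give the same cost, since $(A\otimes B)m$ is such a plan. We allow $\lambda=\infty$, which imposes $A=B$.

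\section{Matrix-valued Transport Geometries}

\subsection{The axioms}

We first consider pure transport, which moves power across frequencies and conserves the total mass. A finite price for rotation is added in Section \ref{sec:chain}.

\begin{defn}
A \emph{transport geometry} is a choice of a metric $D$ on each $\cF(\rho)$ with the following properties.
\begin{itemize}
\item[(G1)] $D$ is a length metric, and $D(\mu_j,\mu)\to0$ whenever $\mu_j\to\mu$ weakly in $\cF(\rho)$.
\item[(G2)] $D^2$ is sublinear: $D(c\mu,c\nu)^2=cD(\mu,\nu)^2$ for $c>0$, and
\[
D(\mu+\mu',\nu+\nu')^2\le D(\mu,\nu)^2+D(\mu',\nu')^2 .
\]
\item[(G3)] $D(f_\#\mu,f_\#\nu)\le\Lip(f)D(\mu,\nu)$ for all Lipschitz $f:\mR\to\mR$, and $D$ is normalized by $D(\rho\delta_x,\rho\delta_y)^2=|x-y|^2\tr\rho$.
\item[(G4)] For bounded continuous $P:\mR\to\cH$ with primitive $\Phi$, let
\[
\Gamma(\mu,P):=\limsup_{\alpha,\beta\to\mu,\ \alpha\ne\beta}\frac{\ip\Phi{\beta-\alpha}^2}{D(\alpha,\beta)^2},
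\]
the limit being taken in $D$. Then $\Gamma(\mu,\cdot)$ is a finite quadratic form for each $\mu\in\cF$.
\end{itemize}
\end{defn}

The number $\Gamma(\mu,P)$ is the squared length of the gradient of the statistic $\ip\Phi\cdot$ at $\mu$. Thus (G4) says that the metric is Riemannian rather than Finsler. It is a pointwise form of infinitesimal Hilbertianity \cite{Gigli,FSS}. Axioms (G1), (G2) and (G4) express the features sought in \cite{NGT}, while (G3) ties the metric to distances on the frequency axis.

\subsection{Mobilities and flows}\label{sec:flows}

\begin{defn}
A \emph{mobility} assigns to each $\rho\in\cH_{++}$ a positive definite symmetric operator $M_\rho$ on $\cH$, so that $\rho\mapsto M_\rho$ is concave and homogeneous of degree one, and $M_\rho I=\rho$.
\end{defn}

A mobility is continuous and superadditive, hence increasing. We extend it to $\cH_+$ by $M_\rho=\lim_{\eps\downarrow0}M_{\rho+\eps I}$ and set
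\[
h(\rho,P):=\ip P{M_\rho P},\qquad L(\rho,J):=\sup_{P\in\cH}\{2\ip PJ-h(\rho,P)\}.
\]
The function $h$ is upper semi-continuous, is concave and homogeneous in $\rho$, and satisfies $h(\rho,P)\le C\|P\|^2\tr\rho$. Hence $L$ is lower semi-continuous and sublinear, and $L(\rho,J)\ge\|J\|^2/(C\tr\rho)$. We have $L(\rho,J)=\ip J{M_\rho^{-1}J}$ for $\rho\succ0$, and $L(\rho,v\rho)=v^2\tr\rho$ for all $\rho\succeq0$ and $v\in\mR$. An example is the \emph{harmonic} mobility, for which
\[
L_\har(\rho,J)=\tr(J\rho^{-1}J).
\]

A \emph{flow} consists of a weakly continuous curve $\mu_t$, $0\le t\le1$, and finite $\cH$-valued measures $J,S$ on $(0,1)\times\mR$, all supported over one compact interval, such that
\[
\partial_t\mu+\partial_xJ=S,\qquad\tr S=0
\]
in the sense of distributions. Taking infima over flows with given endpoints, define
\begin{align}
W_M(\mu_0,\mu_1)^2&:=\inf_{S=0}\iint L(\mu,J),\label{eq:WM}\\
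W_\lambda(\mu_0,\mu_1)^2&:=\inf\iint\Big(L_\har(\mu,J)+\lambda\frac{\|S\|^2}{\tr\mu}\Big),\qquad0<\lambda<\infty.\label{eq:Wl}
\end{align}

We record some facts that are obtained as in the scalar case \cite{DNS}. If the action $\cA$ of a flow is finite, then $J$ and $S$ have square integrable densities with respect to $\tr\mu_t\,dt$. The Cauchy-Schwarz inequality then gives
\begin{align}
|\ip\Phi{\mu_t-\mu_s}|&\le C\|\Phi\|_{C^1}\sqrt{\cA|t-s|},\label{eq:holder}\\
\ip\Phi{\mu_1-\mu_0}^2&\le\cA\iint h(\mu,\Phi')\qquad\text{if }S=0.\label{eq:CS}
\end{align}
By \eqref{eq:holder} and the Arzel\`a-Ascoli theorem, a sequence of flows with bounded mass, support and action has a subsequence that converges weakly to a flow, with $\mu_t$ converging for every $t$. Running a flow in time $T$ divides its action by $T$. This gives the triangle inequality and shows that a flow has length at most $\sqrt\cA$. So $W_M$ and $W_\lambda$ are length metrics, and by adding flows they satisfy (G2).

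For smooth $f$, the triple $(f_\#\mu,f_\#(f'J),f_\#S)$ is again a flow. Its transport term is at most $\Lip(f)^2$ times the original one, and its rotation term does not increase. Finally, a plan yields the flow
\begin{equation}\label{eq:straight}
(\mu_t,J_t,S_t)=(x_t)_\#\big[(A_t,(y-x)A_t,B-A)\,m\big],
\end{equation}
where $x_t=(1-t)x+ty$ and $A_t=(1-t)A+tB$. By Jensen's inequality,
\begin{equation}\label{eq:WT}
W_M^2\le\cT_\infty,\qquad W_\lambda^2\le\cT_\lambda .
\end{equation}
In particular $W_M$ is finite on $\cF(\rho)$, since every element can be moved to $\rho\delta_0$.

\begin{thm}\label{thm:main}
For every $n$, the map $M\mapsto W_M$ is a bijection from mobilities onto transport geometries. Every transport geometry satisfies $D\le W_\har$.
\end{thm}

The next two subsections prepare the inequalities $D\le W_M$ and $D\ge W_M$, respectively.

\subsection{Superposition of elementary moves}

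The harmonic action is the cost of splitting a mass into pieces that move with scalar velocities. In quantum statistics this observation is Matsumoto's reverse estimation \cite{Matsumoto}.

\begin{lemma}\label{lem:split}
For $\rho\succ0$, $J\in\cH$ and $\eps>0$ there are $\rho_1,\dots,\rho_n\succ0$ and $v_1,\dots,v_n\in\mR$ with
\[
\sum\rho_k=\rho,\qquad\sum v_k\rho_k=J,\qquad\sum v_k^2\tr\rho_k\le L_\har(\rho,J)+\eps .
\]
\end{lemma}
\begin{IEEEproof}
Write $\rho^{-1/2}J\rho^{-1/2}=\sum w_k\Pi_k$ with rank-one projections $\Pi_k$ that sum to $I$, and let $\bar w$ be the average of the $w_k$. For $0<s<1$ put
\[
\rho_k=(1-s)\rho^{1/2}\Pi_k\rho^{1/2}+\frac sn\rho,\qquad v_k=\frac{w_k-s\bar w}{1-s}.
\]
The two identities hold, and the last sum tends to $\tr(J\rho^{-1}J)$ as $s\to0$.
\end{IEEEproof}

The next statement assembles small moves into a whole flow. It covers two cases. If $\lambda=\infty$, we put $\cS=\{0\}$ and compare elements of $\cF$ with equal total mass. If $\lambda<\infty$, we let $\cS$ be the traceless matrices in $\cH$ and compare nonzero matrix-valued measures whose total masses have equal trace.

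\begin{prop}\label{prop:super}
Let $D$ be a pseudo-metric that satisfies (G2) and $D^2\le\cT_\lambda$.

(i) $D$ is weakly continuous.

(ii) Let $\ell\ge0$ be lower semi-continuous and sublinear on $\cH_+\times\cH\times\cS$, finite when the first argument is positive definite, and such that $\ell(\rho,0,0)=0$. Suppose that for each $U=(\rho,J,S)$ with $\rho\succ0$ and each $\eps>0$ there are $K\in\cH$ and measures $\alpha^\tau,\beta^\tau$, for small $\tau>0$, with the following properties. They are supported in $[-C\tau,C\tau]$, their total masses are $\rho$ and $\rho+\tau S$, their first moments are $\tau K$ and $\tau(K+J)+O(\tau^2)$, and
\[
D(\alpha^\tau*c,\beta^\tau*c)^2\le\tau^2(\ell(U)+\eps)\int c
\]
for every nonzero, smooth, compactly supported function $c\ge0$. Then
\[
D(\mu_0,\mu_1)^2\le\iint\ell(\mu,J,S)
\]
for every flow with $\cS$-valued $S$.
\end{prop}
\begin{IEEEproof}
The proof is deferred to Section \ref{sec:app}.
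\end{IEEEproof}

\subsection{Locality}

Let $D$ satisfy (G1)--(G3). For $\rho\succ0$ and $J,P\in\cH$ define
\begin{align}
L_D(\rho,J)&:=\inf\Big\{D(\alpha,\beta)^2\ \Big|\ \alpha,\beta\in\cF(\rho),\ \int x\,d(\beta-\alpha)=J\Big\},\label{eq:cell}\\
h_D(\rho,P)&:=\sup_J\{2\ip PJ-L_D(\rho,J)\}.\nonumber
\end{align}
By (G3), an affine map $x\mapsto b+rx$ multiplies $D$ by exactly $|r|$. Optimizing over $r$ gives the first equality below, and shrinking $\alpha,\beta$ to the origin gives the second:
\begin{equation}\label{eq:hD}
h_D(\rho,P)=\sup_{\alpha\ne\beta\in\cF(\rho)}\frac{\ip{xP}{\beta-\alpha}^2}{D(\alpha,\beta)^2}=\Gamma(\rho\delta_0,P).
\end{equation}
Since $\ip{fP}\mu=\ip{xP}{f_\#\mu}$, it follows from (G3) that
\begin{equation}\label{eq:fold}
\ip{fP}{\beta-\alpha}^2\le\Lip(f)^2\,h_D(\rho,P)\,D(\alpha,\beta)^2,\qquad\alpha,\beta\in\cF(\rho).
\end{equation}
Also, adding $\nu\in\cF$ to both $\alpha$ and $\beta$ does not increase their distance. Hence, for all functions $P$,
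\begin{equation}\label{eq:mono}
\Gamma(\mu,P)\le\Gamma(\mu+\nu,P).
\end{equation}

The following proposition is the heart of the classification. It says that the metric near a single spectral line determines the metric near every measure.

\begin{prop}\label{prop:local}
Let $D$ satisfy (G1)--(G3), and let $M$ be a mobility with $h\le h_D$ on $\cH_{++}\times\cH$. Then
\begin{equation}\label{eq:local}
\Gamma(\mu,P)\ge\int h(\mu,P(x))
\end{equation}
for all $\mu\in\cF$ and all bounded continuous $P$. If $h=h_D$ and (G4) holds, then \eqref{eq:local} is an equality.
\end{prop}
\begin{IEEEproof}
First let $\mu=\sum\rho_k\delta_{x_k}$ be a finite sum with $\rho_k\succ0$. Take any $\alpha_k,\beta_k\in\cF(\rho_k)$, push them forward by $x\mapsto x_k+rx$, and sum over $k$. The resulting measures $\alpha^r,\beta^r$ tend to $\mu$ as $r\downarrow0$, and
\[
\ip\Phi{\beta^r-\alpha^r}=r\sum\ip{xP(x_k)}{\beta_k-\alpha_k}+o(r),\qquad
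D(\alpha^r,\beta^r)^2\le r^2\sum D(\alpha_k,\beta_k)^2 .
\]
Using $a^2/b^2\ge2a/r-b^2/r^2$ and optimizing over $\alpha_k,\beta_k$, we get $\Gamma(\mu,P)\ge\sum h_D(\rho_k,P(x_k))$.

For general $\mu\in\cF(\rho)$, divide an interval containing the support into $N$ equal cells $I_k$, pick $x_k\in I_k$, and put $\rho_k=(1-1/N)\mu(I_k)+\rho/N^2$. Then $\mu^N=\sum\rho_k\delta_{x_k}$ tends to $\mu$ in $\cF(\rho)$. By Jensen's inequality,
\[
\Gamma(\mu^N,P)\ge(1-1/N)\sum_k\int_{I_k}h(\mu,P(x_k))\longrightarrow\int h(\mu,P).
\]
By its definition, $\Gamma(\cdot,P)$ is upper semi-continuous for $D$. This proves \eqref{eq:local}.

Now assume $h=h_D$ and (G4). Then
\[
q(P):=\Gamma(\mu,P)-\int h(\mu,P)
\]
is a nonnegative quadratic form. So $q$ is convex and $\sqrt q$ is a seminorm. We show in three steps that $q=0$.

\emph{Constant direction.} Let $\mu=\rho p$, with $\rho\succ0$ and $p$ a scalar measure. Fix $P_0\in\cH$ and a continuous $s:\mR\to[-1,1]$. Applying \eqref{eq:fold} to a primitive of $s$ gives
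\[
q(sP_0)\le h(\rho,P_0)\int(1-s^2)\,dp .
\]
For $1\le k\le N$, let $s_k$ be the truncation of $Ns+N+1-2k$ to $[-1,1]$. The average of the $s_k$ is $s$, and at each point at most one of them differs from $\pm1$. Applying the last bound to each $s_k$, we find
\[
q(sP_0)\le\frac1N\sum_kq(s_kP_0)\le\frac{h(\rho,P_0)\,p(\mR)}N .
\]
Hence $q(sP_0)=0$. Such functions span all bounded continuous $P$, so $q=0$.

\emph{Finitely many directions.} Let $\mu=\sum_k\rho_k1_{E_k}p$, where $\rho_k\succ0$ and the $E_k$ form a finite Borel partition of $\mR$. Choose $C$ with $C\rho_k\succ\rho_j$ for all $j,k$. The measure
\[
\mu^k:=\rho_k\,(1_{E_k}+C1_{\mR\setminus E_k})\,p
\]
has constant direction and agrees with $\mu$ on $E_k$, and $\mu^k-\mu$ is zero or belongs to $\cF$. By \eqref{eq:mono} and the previous step,
\[
q(P)\le\int h(\mu^k,P)-\int h(\mu,P)\le C'\int_{\mR\setminus E_k}\|P\|^2\,dp\qquad\text{for each }k.
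\]
Take bounded continuous functions $\chi_k$ that sum to $1$ and approximate $1_{E_k}$ in $L^2(p)$. Then $\sqrt{q(P)}\le\sum_k\sqrt{q(\chi_kP)}$, and the right side can be made arbitrarily small.

\emph{General case.} Write $\mu=Ap$ with $p=\tr\mu$. Choose a Borel function $A_\eps$ with finitely many values and $A+\eps I\preceq A_\eps\preceq A+3\eps I$. By \eqref{eq:mono} and the previous step,
\[
\Gamma(\mu,P)\le\int h(A_\eps,P)\,dp\le\int h(A+3\eps I,P)\,dp .
\]
The right side decreases to $\int h(\mu,P)$ as $\eps\downarrow0$.
\end{IEEEproof}

\subsection{Proof of the classification}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $D$ be a transport geometry. A plan with $A=B$ between elements of $\cF(\rho)$ is a weak limit of finite sums $\sum\rho_k\delta_{(x_k,y_k)}$ with $\rho_k\succ0$ and $\sum\rho_k=\rho$. Likewise, a compactly supported scalar density $c$ is a weak limit of finite sums with the same mass. Therefore (G1)--(G3) give
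\begin{equation}\label{eq:conv}
D^2\le\cT_\infty,\qquad D(\alpha*c,\beta*c)^2\le D(\alpha,\beta)^2\int c .
\end{equation}

\emph{The mobility, and $D\le W_M$.} The function $L_D$ is sublinear by (G2), and $0\le L_D\le L_\har$ by Lemma \ref{lem:split}. So $h_D$ is concave and homogeneous in $\rho$, and it is positive for $P\ne0$. By \eqref{eq:hD} and (G4) it is a finite quadratic form in $P$, say $h_D(\rho,P)=\ip P{M_\rho P}$. Define $h$, $L$ and $W_M$ from $M$ as above; the definitions do not use the identity $M_\rho I=\rho$. Since $L_D(\rho,\cdot)$ is finite and convex, it equals its biconjugate $L(\rho,\cdot)$.

Take a nearly optimal pair in \eqref{eq:cell} and dilate it by $\tau$. By \eqref{eq:conv} this gives the moves required in Proposition \ref{prop:super}, with $\ell=L$ and $\lambda=\infty$. Hence $D\le W_M\le W_\har$. For the flow $\rho\delta_t$ we obtain $\tr\rho\le L(\rho,\rho)$. Thus the nonnegative quadratic form $L_\har(\rho,\cdot)-L(\rho,\cdot)$ vanishes at $J=\rho$, and so does its gradient. This says that $M_\rho^{-1}\rho=I$, so $M$ is a mobility.

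\emph{$W_M\le D$.} Let $c>D(\mu_0,\mu_1)$. By (G1) the two measures are joined by a curve $\mu_t$ that is $c$-Lipschitz for $D$. By (G3) we may project the curve onto a compact interval. Expanding $\Phi$ in a basis of $\cH$ and using \eqref{eq:fold}, we have
\[
|\ip\Phi{\mu_t-\mu_s}|\le C\|\Phi'\|_\infty|t-s| .
\]
So the curve is weakly continuous. For a test function $\Phi$ on $(0,1)\times\mR$, the function $t\mapsto\ip{\Phi_t}{\mu_t}$ is Lipschitz, and almost everywhere its derivative differs from $\ip{\partial_t\Phi_t}{\mu_t}$ by at most $c\,\Gamma(\mu_t,\partial_x\Phi_t)^{1/2}$. Write $\mu_t\,dt=A\,dp$ with $p=\tr\mu_t\,dt$. Integrating in $t$ and using Proposition \ref{prop:local}, we obtain
\[
\Big|\int_0^1\ip{\partial_t\Phi_t}{\mu_t}\,dt\Big|\le c\,\|M_A^{1/2}\partial_x\Phi\|_{L^2(p)} .
\]
As in \cite[Theorem 8.3.1]{AGS}, the Riesz representation theorem gives $V$ with $\|V\|_{L^2(p)}\le c$ such that $J=M_A^{1/2}V\,p$ satisfies $\partial_t\mu+\partial_xJ=0$. Since $L(A,M_A^{1/2}V)\le\|V\|^2$, we get $W_M(\mu_0,\mu_1)\le c$. Therefore $D=W_M$.

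\emph{The converse.} Let $M$ be any mobility and $D=W_M$. Axioms (G1) and (G2) follow from Section \ref{sec:flows} and Proposition \ref{prop:super}(i). The inequality in (G3) holds for smooth $f$, and for Lipschitz $f$ by mollification and weak continuity. The normalization follows from \eqref{eq:WT} and from \eqref{eq:CS} with $\Phi=xI$.

We next show that $h_D=h$, so that $D$ determines $M$. From \eqref{eq:CS} with $\Phi=xP$ and Jensen's inequality, $h_D\le h$. For the opposite inequality fix $\rho\succ0$ and $J$, and choose $b>0$ with $\rho\pm J/b\succeq\rho/2$. For $R>2b$, let $\psi$ be the continuous function that vanishes outside $[0,R]$, equals $1$ on $[b,R-b]$ and is affine on the two remaining intervals. Then
\begin{equation}\label{eq:slab}
\omega_t:=\rho1_{[0,R]}-tJ\psi',\qquad-1\le t\le1,
\end{equation}
is a flow in $\cF(R\rho)$ with flux $J\psi$. Over $[b,R-b]$ its density and flux are the constants $\rho$ and $J$. In unit time it has action $RL(\rho,J)+O(1)$ and changes the first moment by $(R-b)J$. Hence
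\[
Rh_D(\rho,P)\ge2R\ip PJ-RL(\rho,J)-O(1).
\]
Letting $R\to\infty$ and maximizing over $J$ gives $h_D\ge h$.

By Proposition \ref{prop:local}, \eqref{eq:local} holds. To prove (G4) it suffices to reverse this inequality. Let $\alpha_j\ne\beta_j$ tend to $\mu$, and join them by flows $\mu^j$ of action at most $(1+1/j)D(\alpha_j,\beta_j)^2$. Then $\sup_tD(\mu^j_t,\mu)\to0$. So $\mu^j_t\,dt\to\mu\,dt$ against compactly supported continuous functions, and the total mass is fixed. Reshetnyak's theorem, applied to $C\tr\rho-h(\rho,P(x))$ with $C$ large, gives
\[
\limsup_j\iint h(\mu^j,P)\le\int h(\mu,P).
\]
Together with \eqref{eq:CS}, this shows that $\Gamma(\mu,P)\le\int h(\mu,P)$.
\end{IEEEproof}

\subsection{Operator means}

We now relate different matrix sizes. A \emph{channel} is a completely positive, trace-preserving linear map $\Lambda$ between matrix algebras with $\Lambda(I)\succ0$. Examples are a unitary change of coordinates and the deletion of the cross-spectra. A family of transport geometries, one for each $n$, is \emph{monotone} if $D(\Lambda\mu,\Lambda\nu)\le D(\mu,\nu)$ for all channels.

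A \emph{symmetric operator mean} is a symmetric function $\theta(s,t)=tf(s/t)$ on $(0,\infty)^2$, where $f>0$ is operator monotone and $f(1)=1$. It lies between the harmonic and the arithmetic mean \cite{KA}. In an eigenbasis of $\rho\succ0$, with eigenvalues $r_j$, put
\[
L_\theta(\rho,J):=\sum_{j,k}\frac{|J_{jk}|^2}{\theta(r_j,r_k)} .
\]
The harmonic mean gives $L_\har$. We use Petz's theorem \cite{Petz,PS} in the following form. Each $L_\theta$ satisfies $L_\theta(\Lambda\rho,\Lambda J)\le L_\theta(\rho,J)$. Conversely, suppose that for all $n$ and all $\rho\succ0$ of unit trace a positive definite quadratic form on the traceless $J\in\cH$ is given, continuously in $\rho$, and that these forms do not increase under channels. Then they equal $aL_\theta$ for a unique $a>0$ and a unique $\theta$.

\begin{thm}\label{thm:means}
The monotone families of transport geometries are exactly the metrics \eqref{eq:WM} with
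\begin{equation}\label{eq:means}
L(\rho,J)=aL_\theta(\rho,J)+(1-a)\frac{(\tr J)^2}{\tr\rho},
\end{equation}
where $0<a\le1$ and $\theta$ is a symmetric operator mean. The pair $(a,\theta)$ is unique. Moreover, $D(\mu,\nu)^2=\sum_kW_2(\mu_{kk},\nu_{kk})^2$ for all diagonal $\mu,\nu$ if and only if $a=1$.
\end{thm}
\begin{IEEEproof}
Let the family be monotone. By the proof of Theorem \ref{thm:main} its action density is $L=L_D$, and by \eqref{eq:cell} this does not increase under channels. Petz's theorem and homogeneity give $L=aL_\theta$ for traceless $J$. Write a general $J$ as $v\rho+J_0$ with $\tr J_0=0$. Since $M_\rho^{-1}\rho=I$,
\[
L(\rho,J)=v^2\tr\rho+L(\rho,J_0).
\]
The same identity holds for $L_\theta$, and \eqref{eq:means} follows. For diagonal $\rho,J$ we have $L_\theta=L_\har$, so the bound $L\le L_\har$ forces $a\le1$.

Conversely, \eqref{eq:means} does not increase under channels, and by passing to the limit the same is true for singular $\rho$. Applying a partial trace to direct sums shows that $L_\theta$ is subadditive. Hence \eqref{eq:means} is sublinear and comes from a mobility. Applying $\Lambda$ to flows shows that the family is monotone.

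Taking the diagonal part is a channel, so flows between diagonal measures may be assumed diagonal. For $a=1$ their action is $\sum_k\iint J_{kk}^2/\mu_{kk}$, and the scalar Benamou-Brenier formula gives $D^2=\sum W_2^2$. Conversely, suppose this identity holds. Taking diagonal parts in \eqref{eq:cell} gives $L(\rho,J)\ge\sum J_{kk}^2/\rho_{kk}$ for diagonal $\rho,J$, and so $a=1$.
\end{IEEEproof}

Among the geometries with $a=1$, the smallest is $W_\ari$, with $M_\rho P=\frac12(\rho P+P\rho)$, and the largest is $W_\har$. The three multiplications listed in \cite{CGT} correspond to the arithmetic, logarithmic and geometric means.

\section{On geodesics and curvature}

\subsection{The metric generated by the Kantorovich cost}\label{sec:chain}

Let $0<\lambda<\infty$, and let $\mu,\nu$ be matrix-valued measures whose total masses have unit trace. The total masses may be different or singular. The interpolation scheme of \cite{NGT} is
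\begin{equation}\label{eq:scheme}
\cE_N(\mu,\nu):=\inf\Big\{N\sum_{k=0}^{N-1}\cT_\lambda(\mu^k,\mu^{k+1})\ \Big|\ \mu^0=\mu,\ \mu^N=\nu\Big\}.
\end{equation}

\begin{thm}\label{thm:chain}
As $N\to\infty$, $\cE_N(\mu,\nu)\to W_\lambda(\mu,\nu)^2$. The metric $W_\lambda$ is weakly continuous and is the largest metric below $\cT_\lambda^{1/2}$. Asymptotically minimizing chains supported in a fixed compact interval converge, along a subsequence, to a constant speed geodesic of $W_\lambda$. On each $\cF(\rho)$, $W_\lambda\uparrow W_\har$ as $\lambda\to\infty$.
\end{thm}
\begin{IEEEproof}
Let $d(\mu,\nu)$ be the infimum of $\sum\cT_\lambda(\mu^k,\mu^{k+1})^{1/2}$ over all finite chains. This is the largest pseudo-metric below $\cT_\lambda^{1/2}$, and $d^2\le\cE_N$ by the Cauchy-Schwarz inequality. Consider a chain whose links have plans of cost $c_j^2>0$. By \eqref{eq:straight}, link $j$ can be cut into $N_j$ links of cost at most $c_j^2/N_j^2$ each. Choosing $\sum N_j=N$ with $N_j/N\to c_j/\sum c_i$ gives $\limsup\cE_N\le(\sum c_j)^2$. Hence $\cE_N\to d^2$. Since $\cT_\lambda$ is sublinear, so are $\cE_N$ and $d^2$.

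By \eqref{eq:WT}, $W_\lambda\le d$. For the opposite inequality, given $(\rho,J,S)$, take $\rho_k,v_k$ from Lemma \ref{lem:split} and put
\[
\alpha^\tau=\rho\delta_0,\qquad\beta^\tau=\sum_k\Big(\rho_k+\tau\frac{\tr\rho_k}{\tr\rho}S\Big)\delta_{\tau v_k}.
\]
For small $\tau$ the weights are positive definite. The plan that sends $\rho_k\delta_0$ to the $k$-th term costs
\[
\tau^2\Big(\sum v_k^2\tr\rho_k+\lambda\frac{\|S\|^2}{\tr\rho}\Big),
\]
and its translates can be superposed with any weight $c$. Proposition \ref{prop:super}, with $\ell$ the integrand in \eqref{eq:Wl}, shows that $d\le W_\lambda$ and that $d$ is weakly continuous.

It follows that the normalized measures on a compact interval form a compact space for $W_\lambda$. For a chain in \eqref{eq:scheme} and $k<l$,
\[
W_\lambda(\mu^k,\mu^l)^2\le\frac{l-k}N\cdot N\sum_{k\le j<l}\cT_\lambda(\mu^j,\mu^{j+1}).
\]
For asymptotically minimizing chains, the Arzel\`a-Ascoli argument therefore gives a subsequence along which $\mu^{\lfloor Nt\rfloor}$ converges uniformly to a curve $\mu_t$. For every partition of $[0,1]$ this curve satisfies
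\[
\sum_i\frac{W_\lambda(\mu_{t_i},\mu_{t_{i+1}})^2}{t_{i+1}-t_i}\le W_\lambda(\mu,\nu)^2 .
\]
The triangle and Cauchy-Schwarz inequalities give the reverse bound. The case of equality yields $W_\lambda(\mu_s,\mu_t)=|t-s|W_\lambda(\mu,\nu)$.

Finally, $W_\lambda$ increases with $\lambda$ and is at most $W_\har$. Take nearly optimal flows as $\lambda\to\infty$. Confine them to one compact interval by a bounded smooth $1$-Lipschitz map that fixes the supports of $\mu$ and $\nu$. Their sources $S$ have total variation $O(\lambda^{-1/2})$. A limit flow thus has $S=0$ and action at most $\lim W_\lambda^2$.
\end{IEEEproof}

\subsection{Curvature and free probability}

Any four points of a Hilbert space satisfy
\begin{equation}\label{eq:four}
D(\alpha,\beta)^2+D(\beta,\nu)^2+D(\nu,\alpha)^2\le3\big(D(\omega,\alpha)^2+D(\omega,\beta)^2+D(\omega,\nu)^2\big).
\end{equation}
Among complete length spaces, this inequality characterizes nonnegative curvature in the sense of Alexandrov \cite{LP}. It holds for $W_2$, and hence for sums of scalar problems.

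It also holds for the free Wasserstein distance of \cite{BV}, which is the infimum of the $L^2$ distance between self-adjoint tuples with prescribed non-commutative laws in a tracial von Neumann algebra. Indeed, three couplings with a common marginal $\omega$ can be realized in one algebra by an amalgamated free product, as in the proof of the triangle inequality in \cite{BV}. One then applies \eqref{eq:four} in the $L^2$ space of that algebra.

\begin{thm}\label{thm:curv}
Let $n\ge2$. For every transport geometry and every $\rho\succ0$, inequality \eqref{eq:four} fails for some four elements of $\cF(\rho)$.
\end{thm}
\begin{IEEEproof}
Suppose \eqref{eq:four} holds on $\cF(\rho)$, and hence on $\cF(R\rho)$ for all $R>0$. By Theorem \ref{thm:main}, $D=W_M$. Fix $P\in\cH$ and let $Q$ be a supergradient of $h(\cdot,P)$ at $\rho$. By homogeneity, $h(\sigma,P)\le\ip Q\sigma$ on $\cH_+$, with equality at $\rho$. Define the \emph{excess}
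\[
e(\sigma,K):=L(\sigma,K)-2\ip PK+\ip Q\sigma\ \ge0 .
\]
By the definition of $L$,
\begin{equation}\label{eq:contact}
e(\sigma,K)=0\iff h(\sigma,P)=\ip Q\sigma\ \text{ and }\ K=M_\sigma P .
\end{equation}
Testing that definition with $2P$ also gives $L(\sigma,K)\le2e(\sigma,K)+2\ip Q\sigma$.

\emph{Step 1: every $\cH_+$-valued measure $\nu_*$ of total mass $\rho$ on the circle $\mR/\mathbb Z$ is the initial value of a flow with $S=0$ and zero excess.}

Let $k$ be a large integer and $R=k^2$. Consider the flow $\omega_t$ in \eqref{eq:slab} with $J=M_\rho P$. Its excess vanishes over $[b,R-b]$, so its total excess is bounded independently of $k$. For any source-free flow from $\omega_{-1}$ to $\omega_1$ on the time interval $[-1,1]$, the action equals the total excess plus the constant
\[
c_R:=2\ip{xP}{\omega_1-\omega_{-1}}-2R\ip Q\rho .
\]
Consequently
\[
D(\omega_{-1},\omega_1)^2\ge2c_R,\qquad D(\omega_{-1},\omega_0)^2+D(\omega_0,\omega_1)^2\le c_R+C .
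\]
Divide $[0,R]$ into cells of length $1/k$. Let $\nu$ consist of one rescaled copy of $\nu_*$, of mass $\rho/k$, in each cell. Moving the mass of each cell to its center sends $\nu$ and $\omega_0$ to the same measure. Therefore
\[
D(\omega_0,\nu)^2\le k^{-2}R\tr\rho=\tr\rho .
\]
Now \eqref{eq:four}, with $\omega=\omega_0$, $\alpha=\omega_{-1}$ and $\beta=\omega_1$, gives
\[
D(\omega_{-1},\nu)^2+D(\nu,\omega_1)^2\le c_R+C' .
\]
So there is a flow on $[-1,1]$ that passes through $\nu$ at time $0$ and has total excess at most $C'+1$.

Regard its mass and flux as measures in space-time, push them forward by $(t,x)\mapsto(kt,kx\bmod1)$, and divide by $k$. The result is a flow on the circle for $|t|\le k$. It has total mass $\rho$, equals $\nu_*$ at time $0$, and has total excess at most $(C'+1)/k$. Its action on $0\le t\le1$ is bounded, by the inequality following \eqref{eq:contact}. A subsequence converges as $k\to\infty$, and the limit has zero excess by lower semi-continuity.

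\emph{Step 2: the mobility is linear.} The set $\{\sigma\succeq0\mid h(\sigma,P)\ge\ip Q\sigma\}$ is a closed convex cone. For a flow of zero excess and a continuous $\phi\ge0$, it contains $\int\phi\,d\mu_t$ for almost every $t$, by \eqref{eq:contact}. By continuity this also holds at $t=0$. Apply Step 1 to
\begin{equation}\label{eq:two}
\nu_*=\sigma\delta_0+(\rho-\sigma)\delta_{1/2},\qquad0\preceq\sigma\preceq\rho .
\end{equation}
We find that the cone contains every such $\sigma$, so $h(\cdot,P)$ is linear on $\cH_+$. As $P$ was arbitrary, $M_\sigma$ is linear in $\sigma$.

\emph{Step 3: the mobility is degenerate.} Let $\cB$ be the linear operator on $\cH$ given by $\cB\sigma=M_\sigma P$ for $\sigma\succeq0$. By \eqref{eq:contact}, a flow of zero excess satisfies
\[
\frac d{dt}\int\phi\,d\mu_t=\cB\int\phi'\,d\mu_t
\]
for smooth scalar $\phi$. In particular these integrals are smooth in $t$. Start the flow from \eqref{eq:two} with $\sigma=zz^*$, where $z$ is a small nonzero vector. Choose $\phi$ equal to $x$ near $0$ and vanishing near $1/2$. Choose a continuous $\chi\ge0$ that equals $1$ on the support of $\phi$ and vanishes at $1/2$. As $t\downarrow0$,
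\[
\int\phi\,d\mu_t=t\,\cB\sigma+O(t^2),\qquad\int\phi^2\,d\mu_t=O(t^2),\qquad\int\chi\,d\mu_t\to\sigma .
\]
For $u\perp z$ and any vector $w$, the positivity of $\mu_t$ gives
\[
\Big|\int\phi\,u^*d\mu_t\,w\Big|^2\le\int\chi\,u^*d\mu_t\,u\ \int\phi^2\,w^*d\mu_t\,w=o(t^2).
\]
Hence $u^*\cB(zz^*)=0$ for all $u\perp z$. Since $\cB(zz^*)$ is Hermitian, it is a real multiple of $zz^*$.

Thus every rank-one projection is an eigenvector of $\cB$. The eigenvalue depends continuously on the projection and takes finitely many values, so it is a constant $v$. These projections span $\cH$, and therefore $M_\rho P=\cB\rho=v\rho$. Since $P$ was arbitrary, the range of $M_\rho$ is one-dimensional. But $M_\rho$ is invertible on a space of dimension $n^2>1$, a contradiction.
\end{IEEEproof}

\begin{cor}\label{cor:free}
Let $n\ge2$. Neither a transport geometry on $\cF(\rho)$ nor any of the metrics $W_\lambda$ embeds isometrically in a Hilbert space or in a free Wasserstein space. None of them has Alexandrov curvature bounded below by any real number.
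\end{cor}
\begin{IEEEproof}
Take four measures that violate \eqref{eq:four}, for $D$ or for $W_\har$ respectively, and push them forward by $x\mapsto rx$. This multiplies $D$ by $r$, and it turns $W_\lambda$ into $rW_{\lambda/r^2}$. By Theorem \ref{thm:chain}, in both cases the six distances divided by $r$ converge, as $r\to0$, to numbers that violate \eqref{eq:four}. This rules out the embeddings.

The three limiting distances from $\omega$ are positive, since otherwise \eqref{eq:four} would follow from the triangle inequality. Under a lower curvature bound, the three comparison angles at $\omega$ sum to at most $2\pi$. In the limit $r\to0$, the same holds for the Euclidean comparison angles. Enlarge them, keeping each at most $\pi$, until they sum to $2\pi$. This gives a planar configuration with the same distances from $\omega$, in which the other three distances have not decreased. So \eqref{eq:four} would hold in the limit, a contradiction.
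\end{IEEEproof}

\section{Example}

The choice of mean can change an interpolation completely. For small $\eps>0$ consider the densities
\[
\nu_s(x)=\frac12\begin{bmatrix}1&s\eps x\\ s\eps x&\eps^2x^2\end{bmatrix},\qquad|x|\le1,\quad|s|\le1,
\]
and take $\mu_0=\nu_{-1}$ and $\mu_1=\nu_1$. Both have total mass $\operatorname{diag}(1,\eps^2/3)$. Their first component is white, and they differ only in the sign of a weak cross-spectrum.

For the arithmetic mean, follow $\nu_s$ with $s=-\cos\pi t$. The flux is off-diagonal with entry $j=\eps\dot s(1-x^2)/4$, and solving the $2\times2$ Lyapunov equation gives
\[
L_\ari=\frac{4j^2}{(1-s^2)\tr\nu_s}.
\]
Hence $W_\ari(\mu_0,\mu_1)^2\le8\pi^2\eps^2/15$. By \eqref{eq:CS}, the first component of any midpoint agrees with the white spectrum up to $O(\eps)$ on all $1$-Lipschitz statistics.

For the harmonic mean, the reflection $x\mapsto-x$ shows that $W_\har^2\le\frac43+\frac45\eps^2$. So any midpoint is the value at $t=1/2$ of a flow with action $\cA\le\frac43+\eps^2$. Write $J=\mu Z$, so that $\cA=\iint\tr(Z^*\mu Z)$. Let $e_1,e_2$ be the standard basis, $c=2/\eps$ and $r=Ze_1-ce_2$. The change in the first moment gives $\iint J_{21}=2\eps/3$, and therefore
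\[
\iint r^*\mu r\le\cA-\frac{4c\eps}3+\frac{c^2\eps^2}3\le\eps^2 .
\]
Put $y(t)=c\operatorname{Re}\int x\,d(\mu_t)_{21}$ and $m(t)=\int x^2\,d(\mu_t)_{11}$, and note that $\sqrt m\le\sqrt{m(0)}+\sqrt\cA$. Since $Je_1=c\mu e_2+\mu r$, the Cauchy-Schwarz inequality gives $\dot y=4/3$ and $\dot m=2y$, up to errors that are $O(\eps)$ in $L^1(dt)$. With $y(0)=-2/3$ and $m(0)=1/3$ we obtain
\[
m(t)=\tfrac13(1-2t)^2+O(\eps).
\]
Thus, as $\eps\to0$, the first component of every harmonic midpoint converges to a spectral line at the origin, while that of every arithmetic midpoint converges to white noise.

\section{Conclusions}

Matrix-valued measures on the line carry many convex Riemannian geometries of transport, and each of them has a Benamou-Brenier form. Those that respect channels and the commuting case are indexed by operator means. The transport part of the anti-commutator model of \cite{CGT} is the smallest of these, and the Kantorovich cost of \cite{NGT} generates the largest. No choice of mobility restores a lower curvature bound. This gives one answer to the question in \cite{NGT} about free probability: the metric generated by their cost is not the restriction of a Biane-Voiculescu distance.

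The classification has two limits. It concerns pure transport, and among metrics with a rotation term we have treated only $W_\lambda$. It is also one-dimensional, since the proof of Proposition \ref{prop:local} uses that every continuous function is a derivative. We do not know whether geodesics on the line are unique.

\section{Appendix: proof of Proposition \ref{prop:super}}\label{sec:app}

By homogeneity we may assume that the given measures have total mass of unit trace. Let $\bar\rho$ be their common total mass if $\lambda=\infty$, and let $\bar\rho=I/n$ otherwise. Let $\eta_\eps$ be a mollifier supported in $[-\eps,\eps]$, with $\eps<1$.

\emph{Two estimates.} Measures supported in a fixed interval are at bounded distance from one another: move all mass to one point and, if $\lambda<\infty$, rotate it there. Also $D(\mu,\mu*\eta_\eps)\le\eps$. By (G2), for any $\kappa$ of total mass $\bar\rho$,
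\begin{equation}\label{eq:smooth}
D\big(\mu,(1-\eps)\mu*\eta_\eps+\eps\kappa\big)^2\le C\eps,
\end{equation}
where $C$ depends only on $\lambda$ and on an interval containing the supports.

Next, let $u$ be the uniform probability density on an interval $\Omega$, and fix $s>0$. Suppose that $\nu\succeq s\bar\rho u$, and that $g$ is a bounded $\cH$-valued function supported in $\Omega$ with $\int g\in\cS$. We claim that, for small $\|g\|_\infty$,
\begin{equation}\label{eq:reserve}
D(\nu,\nu+g)\le C\|g\|_\infty,
\end{equation}
where $C$ and the smallness threshold depend only on $s,\bar\rho,\Omega,\lambda$.

To see this, write $g=g_0+\sigma u$ with $\sigma=\int g$, and leave $\nu-s\bar\rho u$ in place. Turn $\frac s2\bar\rho u$ into $(\frac s2\bar\rho+\sigma)u$ without moving it. This costs $2\lambda\|\sigma\|^2/s$, and it is not needed when $\lambda=\infty$. For the remaining half, choose a basis $F_i$ of $\cH$ that consists of positive definite matrices with sum $\bar\rho$. Such a basis is obtained from any positive definite basis by a congruence. Write $g_0=\sum g_iF_i$, so that $\int g_i=0$. Move $\frac s2uF_i$ to $(\frac s2u+g_i)F_i$ by the scalar monotone rearrangement. The two distribution functions differ by at most $|\Omega|\|g_i\|_\infty$, and the first has slope $s/(2|\Omega|)$. Hence every displacement is $O(\|g\|_\infty)$. This plan shows that $\cT_\lambda(\nu,\nu+g)\le C\|g\|_\infty^2$, which gives \eqref{eq:reserve}.

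\emph{Proof of (i).} If $\mu_j\to\mu$ weakly, then $(\mu_j-\mu)*\eta_\eps\to0$ uniformly. Apply \eqref{eq:smooth} to $\mu_j$ and to $\mu$, with $\kappa=\bar\rho u$ and $\Omega$ large, and connect the two smoothed measures by \eqref{eq:reserve}. This gives $\limsup_jD(\mu_j,\mu)\le C\sqrt\eps$ for every $\eps$.

\emph{Proof of (ii).} Let the flow have finite action $\cA=\iint\ell$. Extend it to all times by keeping it stationary outside $[0,1]$. Convolve with $\eta_\eps$ in both variables, and rescale the time interval $[-\eps,1+\eps]$ to $[0,1]$. This gives a smooth flow from $\mu_0*\eta_\eps$ to $\mu_1*\eta_\eps$ of action at most $(1+2\eps)\cA$.

Let $\zeta$ be a smooth, compactly supported probability density that is positive on the spatial support of this flow. Let $\Omega$ contain a neighborhood of the support of $\zeta$. Both can be chosen independently of $\eps$. Multiply the flow by $1-\eps$ and add the stationary mass $\frac\eps2\bar\rho\zeta$. The result $U=(\tilde\mu,\tilde J,\tilde S)$ still has action at most $(1+2\eps)\cA$. We keep $\kappa=\frac\eps2\bar\rho u$ as a reserve for use in \eqref{eq:reserve}.

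Where $\zeta=0$ we have $U=0$. Elsewhere $U/\tr\tilde\mu$ stays in a compact subset of the open set $\cH_{++}\times\cH\times\cS$, on which the convex function $\ell$ is continuous. Cover this compact set by the interiors of finitely many simplices that lie in the open set and on which $\ell$ oscillates by at most $\eps$. Let $U_i$ be their vertices. Gluing barycentric coordinates with a smooth partition of unity, we obtain smooth functions $b_i\ge0$ near the compact set such that
\[
\sum b_i(V)=1,\qquad\sum b_i(V)U_i=V,\qquad\sum b_i(V)\ell(U_i)\le\ell(V)+\eps .
\]
Put $c_i=(\tr\tilde\mu)\,b_i(U/\tr\tilde\mu)$. Away from the support of the mollified flow, $c_i$ is a constant multiple of $\zeta$. So the $c_i$, extended by zero, are smooth and compactly supported, and $U=\sum c_iU_i$.

Take the moves $\alpha_i^\tau,\beta_i^\tau$ and the matrices $K_i$ associated with $U_i$ and $\eps$, and define
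\[
\alpha_t=\sum_i\alpha_i^\tau*c_i(t,\cdot),\qquad\beta_t=\sum_i\beta_i^\tau*c_i(t,\cdot),\qquad K=\sum_ic_iK_i .
\]
By the hypothesis and (G2),
\[
D(\alpha_t+\kappa,\beta_t+\kappa)^2\le\tau^2\Big(\int\ell(U(t,x))\,dx+2\eps\Big).
\]
Taylor's formula and the continuity equation give, uniformly in $(t,x)$ for fixed $\eps$,
\begin{align*}
\alpha_t&=\tilde\mu-\tau\partial_xK+O(\tau^2),\\
\beta_t&=\tilde\mu+\tau\tilde S-\tau\partial_x(K+\tilde J)+O(\tau^2)=\alpha_{t+\tau}+O(\tau^2).
\end{align*}
For small $\tau$ the differences $\alpha_{t+\tau}-\beta_t$ and $\alpha_t-\tilde\mu_t$ are supported in $\Omega$, and their integrals lie in $\cS$. Hence \eqref{eq:reserve} gives
\[
D(\beta_t+\kappa,\alpha_{t+\tau}+\kappa)=O(\tau^2),\qquad D(\alpha_t+\kappa,\tilde\mu_t+\kappa)=O(\tau).
\]
Take $\tau=1/N$, use the triangle inequality along the times $t=k/N$, and let $N\to\infty$. We obtain
\[
D(\tilde\mu_0+\kappa,\tilde\mu_1+\kappa)\le\int_0^1\Big(\int\ell(U)\,dx+2\eps\Big)^{1/2}dt\le\big((1+2\eps)\cA+2\eps\big)^{1/2}.
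\]
By \eqref{eq:smooth}, the two measures on the left are within $C\sqrt\eps$ of $\mu_0$ and $\mu_1$. Letting $\eps\to0$ completes the proof.

\end{document}
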